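# The Sample Complexity Exponent of Strongly Monotone Multistage Stochastic Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic quasi-variational inequalities with arbitrarily dependent data, in which only the decisions of consecutive stages interact. The expected operator is $\mu$-strongly monotone and $L$-Lipschitz, and the projection onto the moving set has Lipschitz modulus $\gamma<\mu/L$. The Lipschitz bounds of the sampled maps exceed those of the expected maps by a factor $\Lambda\ge2$. Let $\chi=L/(\mu-\gamma L)$, and let the data and the solution have unit size in each stage. For small $\epsilon$, an inexact multilevel method computes the decision of any given stage to accuracy $\epsilon$ from $\epsilon^{-\mathcal O(\chi\log\Lambda)}$ conditionally sampled scenarios, whatever the horizon and the dimension. For $L\ge2\mu$, every randomized method needs $\epsilon^{-\Omega(\chi\log\Lambda)}$ scenarios in the worst case over horizons. The hard instances are affine and polyhedral, with stage dimension polynomial in $\chi$ and $\Lambda$. For smooth strongly convex programs with stagewise constraints, both bounds hold with $\chi=\sqrt{L/\mu}$.

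## 1 INTRODUCTION

Quasi-variational inequalities (QVIs) describe equilibria whose feasible set moves with the decision. Alizadeh, Otero and Jalilzadeh [1] showed that a strongly monotone stochastic QVI (SQVI) with a slowly moving set can be solved to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ samples; see also [2]. Their method combines a linearly convergent iteration with growing batches and inexact projections. In that setting the conditioning of the problem affects only the constant. We let decisions adapt to information over any number of stages, and show that the conditioning then determines the exponent.

Let $\xi=(\xi_1,\dots,\xi_{T+1})$ be a random scenario. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\xi_{[t]}]$. Let $\mathcal N$ be the Hilbert space of policies $x=(x_0,\dots,x_T)$, where $x_t\in\mathbb R^{n_t}$ is a square-integrable function of $\xi_{[t]}$. Given sampled maps $G_t$ and $h_t$, define
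$$F_t(x)\triangleq\mathbb E_t[G_t(x,\xi)],\qquad H_t(x)\triangleq\mathbb E_t[h_t(x,\xi)].$$
The multistage SQVI asks for $x\in\mathcal N$ such that, almost surely and for every $t$,
$$x_t\in K_t(H_t(x)),\qquad F_t(x)^\top(y-x_t)\ge0\quad\forall y\in K_t(H_t(x)).\tag{1}$$
Each set $K_t(a)\subseteq\mathbb R^{n_t}$ is nonempty, closed and convex, and may also depend on $\xi_{[t]}$. The case $T=0$, $h_0(x,\xi)=x_0$ is the problem of [1]. If the sets do not depend on $a$, then (1) is a multistage stochastic variational inequality (SVI) in the sense of Rockafellar and Wets [15].

In the deterministic case, Nesterov and Scrimali [13] proved unique solvability and linear convergence when $\gamma<\mu/L$. For multistage problems, progressive hedging [14] works on the whole scenario tree. The sample bounds for scenario trees [18] and for dynamic stochastic approximation [8] have exponents proportional to $T$. Dual dynamic programming has iteration bounds polynomial in $T$ for stagewise independent data, but they are exponential in the state dimension [9]. Multilevel estimators of nested expectations reach exponents near 2, with constants that depend on the depth [16, 19].

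Two lines of work are closest to ours. Zhang and Jaillet [21], and concurrent work of Cetin et al. discussed there, evaluate a first-order method only at the histories where it is needed. For convex programs this costs $\exp(\mathrm{poly}(1/\epsilon))$ per stage, independently of $T$. Multilevel Picard methods have polynomial cost for certain iterated expectations [5] and for Bellman equations [4]. The authors of [4] note that their exponent can become arbitrarily large as the discount factor approaches one.

### 1.1 Applications and Existing Gaps

**Blood donation over many periods.** In the competition studied in [1, 11], organizations choose service quality levels to attract donors, and [1] adds a minimum on the collected volume. Suppose that the levels $x_t$ are revised every month after demand is observed. Adjustment costs then link $x_t$ to $x_{t-1}$ and $x_{t+1}$. The required quality depends on the present and expected efforts of competitors. A floor of the form $x_t\ge d_t+\gamma\,\mathbb E_t[h_t(x,\xi)]$ leads to (1) with $K_t(a)=d_t+\gamma a+\mathbb R^{n_t}_+$.

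**Gaps.** Two questions arise for models of this kind.

(i) Is there a sample bound that is polynomial in $1/\epsilon$ and independent of $T$? A sample of $G_t$ requires the previous iterate on a new scenario. A recursive use of the batches of [1] therefore multiplies their sizes, at a cost of $\exp(\Theta(\log^2(1/\epsilon)))$.

(ii) If such a bound exists, must its exponent grow with the condition number, or can a better method retain $\epsilon^{-2}$?

### 1.2 Contributions

We answer both questions under Assumptions 1–3 below. Let $\nu$ bound the size of the data and the solution in each stage. Let $N(\epsilon)$ be the number of scenarios needed to compute one decision to accuracy $\epsilon$, in the worst case over horizons and dimensions. For $L\ge2\mu$, $\Lambda\ge2$ and $\epsilon\le c\nu/\chi$, we prove
$$N(\epsilon)=(\nu/\epsilon)^{\Theta(\chi\log\Lambda)},\qquad\chi=\frac{L}{\mu-\gamma L}.\tag{2}$$
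Here $c>0$ and the implied constants are absolute. If $F$ is a gradient and the sets do not move, (2) holds with $\chi=\sqrt{L/\mu}$. Acceleration thus improves the exponent, and no method can improve it further by more than a constant factor.

The upper bound covers the whole range $\gamma<\mu/L$, which contains the range $\gamma+\sqrt{1-\mu^2/L^2}<1$ of [1]. The lower bound applies to all randomized methods, in a stage dimension independent of $\epsilon$. It also rules out any horizon-free bound at $\gamma=\mu/L\le1/2$.

Section 2 presents the method, Section 3 proves the lower bound, and Section 4 concludes.

### 1.3 Assumptions

**Notations.** The Euclidean norm is $|\cdot|$, and $\mathbf P_K$ is the projection onto $K$. For a random vector, $\|Y\|^2=\mathbb E|Y|^2$. For processes, $\langle x,y\rangle=\sum_t\mathbb E[x_t^\top y_t]$ and $\|x\|^2=\langle x,x\rangle$. Stage indices outside $\{0,\dots,T\}$ are omitted. All maps, including projections and their approximations, are jointly measurable. The vectors $G_t(0,\xi)$, $h_t(0,\xi)$ and $\mathbf P_{K_t(0)}[0]$ are square integrable.

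**Assumption 1.** On $\mathcal N$, the operator $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and $H$ is $1$-Lipschitz. For some $0\le\gamma<\mu/L$ and all $t,\xi,a,a',u$,
$$|\mathbf P_{K_t(a)}[u]-\mathbf P_{K_t(a')}[u]|\le\gamma|a-a'|.$$

The last condition holds for $K_t(a)=\gamma a+\mathcal C$ with $\mathcal C$ closed and convex. Indeed, $\mathbf P_{K_t(a)}[u]=u-(I-\mathbf P_{\mathcal C})[u-\gamma a]$, and $I-\mathbf P_{\mathcal C}$ is nonexpansive.

**Assumption 2.** The maps $G_t$ and $h_t$ depend on $x$ only through $(x_{t-1},x_t,x_{t+1})$. For some $\Lambda\ge2$ and every $\xi$, the map $G_t(\cdot,\xi)$ is $\Lambda L$-Lipschitz and $h_t(\cdot,\xi)$ is $\Lambda$-Lipschitz.

As in [1], projections need not be exact.

**Assumption 3.** A method $\mathcal A$ computes any projection onto $K_t(a)$ in $i$ steps with squared error at most $C_{\mathcal A}/i^2$.

An instance with solution $x^*$ has *size* $\nu$ if, for every $t$,
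$$\|x_t^*\|\le\nu,\qquad\|G_t(0,\xi)\|\le L\nu,\qquad\|h_t(0,\xi)\|\le\nu.$$
A method receives a stage $t$ and the observed history $\xi_{[t]}$. It may draw a scenario conditionally on any history it has seen, and evaluate the data on the scenarios it has drawn. The quantity $N(\epsilon)$ is the least number of scenarios with which some method guarantees $\|\hat x_t-x_t^*\|\le\epsilon$, for all $t$ and all instances with parameters $\mu,L,\gamma,\Lambda,\nu$.

Dividing $G$ by $L$, we take $L=1$ in all constructions and proofs. Then $\chi=1/(\mu-\gamma)$ in (2).

## 2 CONVERGENCE ANALYSIS

The number of deterministic iterations will enter the exponent. We therefore need an iteration with rate $1-\Omega(1/\chi)$ and no inner loop over conditional expectations. We start from an inequality in the spirit of [13].

**Lemma 1.** *Under Assumption 1, let $v$ be normal to $K_t(a)$ at $y$, and let $v'$ be normal to $K_t(a')$ at $y'$. Then*
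$$(v-v')^\top(y-y')\ge-\gamma|a-a'|\,|v-v'|.$$

*Proof.* For $\tau>0$ we have $y=\mathbf P_{K_t(a)}[y+\tau v]$ and $y'=\mathbf P_{K_t(a')}[y'+\tau v']$. The point $y_\tau=\mathbf P_{K_t(a)}[y'+\tau v']$ satisfies $|y_\tau-y'|\le\gamma|a-a'|$. Put $d_\tau=v-v'+(y-y')/\tau$. Monotonicity of the projection gives $d_\tau^\top(y-y_\tau)\ge0$. Hence $d_\tau^\top(y-y')\ge-\gamma|a-a'||d_\tau|$. Let $\tau\to\infty$. ∎

For translated sets, a change of variables is known to turn a QVI into a strongly monotone VI [20]. The next reformulation applies to general sets and requires no inversion. For $z=(x,u)\in\mathcal N\times\mathcal N$, define, stage by stage,
$$r_1=F(x)-u,\qquad r_2=x-\mathbf P_{K(H(x))}[x-u],$$
$$M(z)\triangleq\big(r_1+r_2,\ (1-\gamma)r_2-\mu r_1\big).\tag{3}$$

**Proposition 1.** *Under Assumption 1 with $L=1$, the operator $M$ is $\frac1{2\chi}$-strongly monotone and $6$-Lipschitz. Problem (1) has a unique solution $x^*$, and $z^*=(x^*,F(x^*))$ is the unique zero of $M$.*

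*Proof.* Let $\Delta$ denote the difference of a quantity at two points. Since $\Delta r_1=\Delta F-\Delta u$,
$$\begin{aligned}\langle\Delta r_1,\Delta x-\mu\Delta u\rangle&\ge\mu\|\Delta x\|^2-\mu\|\Delta x\|\|\Delta u\|+\mu\|\Delta u\|^2-\langle\Delta u,\Delta x\rangle\\&\ge\tfrac\mu2\|\Delta z\|^2-\langle\Delta u,\Delta x\rangle.\end{aligned}$$
The vector $r_2-u$ is normal to $K(H(x))$ at $x-r_2$. Apply Lemma 1, take expectations and sum over stages. Since $\|\Delta H\|\le\|\Delta x\|$, we get
$$\langle\Delta r_2-\Delta u,\Delta x-\Delta r_2\rangle\ge-\tfrac\gamma2\big(\|\Delta x\|^2+\|\Delta r_2-\Delta u\|^2\big).$$
Expanding and discarding the nonnegative term $(1-\gamma/2)\|\Delta r_2\|^2$ gives
$$\langle\Delta r_2,\Delta x+(1-\gamma)\Delta u\rangle\ge\langle\Delta u,\Delta x\rangle-\tfrac\gamma2\|\Delta z\|^2.$$
Adding the two estimates yields $\langle\Delta M,\Delta z\rangle\ge\frac{\mu-\gamma}2\|\Delta z\|^2$.

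Next, $\|\Delta r_1\|\le\sqrt2\|\Delta z\|$. Writing $r_2=u+(I-\mathbf P_{K(H(x))})[x-u]$ gives
$$\|\Delta r_2\|\le(1+\gamma)\|\Delta x\|+2\|\Delta u\|\le2\sqrt2\|\Delta z\|.$$
Thus $\|\Delta M\|\le\sqrt2(\|\Delta r_1\|+\|\Delta r_2\|)\le6\|\Delta z\|$.

A strongly monotone Lipschitz operator on a Hilbert space has exactly one zero. Since $1-\gamma+\mu>0$, the equation $M(z)=0$ is equivalent to $r_1=r_2=0$. This says that $u=F(x)$ and $x$ solves (1). ∎

We apply the extragradient method [7] to $M$:
$$w^i=z^i-\tfrac1{12}M(z^i),\qquad z^{i+1}=z^i-\tfrac1{12}M(w^i).\tag{4}$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, the instance has size $\nu$, and $z^0=0$. Then, for all $t$ and $i$,*
$$\|\mathbf P_{K_t(0)}[0]\|\le4\nu,\qquad\|z_t^i-z_t^*\|\le4\nu\sqrt{4i+1}\;e^{-i/(48\chi)}.$$

*Proof.* Let $\tilde x$ equal $x^*$ in stages $t-1,t,t+1$ and zero elsewhere. Then
$$\|F_t(x^*)\|=\|F_t(\tilde x)\|\le\|F_t(0)\|+\|\tilde x\|\le3\nu.$$
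In the same way $\|H_t(x^*)\|\le3\nu$. Hence $\|z_t^*\|\le4\nu$. Since $x_t^*\in K_t(H_t(x^*))$, we also have $\|\mathbf P_{K_t(0)}[0]\|\le\|x_t^*\|+\gamma\|H_t(x^*)\|\le4\nu$.

For an arbitrary starting point, Proposition 1 gives
$$\begin{aligned}\|z^{i+1}-z^*\|^2&=\|z^i-z^*\|^2-\tfrac16\langle M(w^i),w^i-z^*\rangle+\|z^{i+1}-w^i\|^2-\|z^i-w^i\|^2\\&\le\|z^i-z^*\|^2-\tfrac1{12\chi}\|w^i-z^*\|^2-\tfrac34\|z^i-w^i\|^2\\&\le\big(1-\tfrac1{24\chi}\big)\|z^i-z^*\|^2.\end{aligned}$$
By Assumption 2, $z_t^i$ depends only on the components $z_s^0$ with $|s-t|\le2i$. We may therefore replace all other components of $z^0$ by those of $z^*$ without changing $z_t^i$. The new starting point is within $4\nu\sqrt{4i+1}$ of $z^*$, which proves the bound. ∎

To simulate (4), we split it into layers of the form
$$\zeta^0=0,\qquad\zeta_t^k=\mathbb E_t\big[\Psi_t^k(\zeta_{t-1}^{k-1},\zeta_t^{k-1},\zeta_{t+1}^{k-1},\xi)\big].\tag{5}$$
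The state is $\zeta_t=(z_t,w_t,f_t,a_t)$, and one iteration takes four layers.

- Layers 1 and 3 keep $z_t,w_t$ and output $f_t=G_t(x,\xi)$ and $a_t=h_t(x,\xi)$, where $x$ is the first component of $w$.
- Layers 2 and 4 compute $M_t(w)$ from $(w_t,f_t,a_t)$ by (3), and reset $f_t,a_t$ to zero. Layer 2 stores $z_t-\frac1{12}M_t(w)$ in $w_t$ and keeps $z_t$. Layer 4 stores it in both $w_t$ and $z_t$.

Odd layers have Lipschitz constant at most $\sqrt{1+2\Lambda^2}$, and even layers at most $3$. Together with (3) and Lemma 2, this gives the following property.

**(P)** Each $\Psi_t^k(\cdot,\xi)$ is $2\Lambda$-Lipschitz, and $\|\Psi_t^k(0,\xi)\|\le2\Lambda\nu$. It contains at most one projection, and an error $e$ in that projection changes its value by at most $2\Lambda|e|$.

Algorithm 1 evaluates (5) only where needed, as in [21]. It uses a recursive multilevel estimator, as in [4, 6, 19], with large batches for coarse approximations and small batches for accurate corrections.

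---

**Algorithm 1** Inexact-ML-SQVI: $\mathrm{Est}(k,J,t,\xi_{[t]})$

**Input:** layer $k$, level $J$, stage $t$ and history $\xi_{[t]}$. If $k=0$ or $J=0$, return $0$.

**for** $j=1,\dots,J$, repeat the following $8^{J-j}$ times independently:

1. Draw a scenario $\xi'$ conditionally on $\xi_{[t]}$, and set $Y_0=0$.
2. For each $i\in\{j-1,j\}$ with $i\ge1$, compute $\hat\zeta_s=\mathrm{Est}(k-1,i,s,\xi'_{[s]})$ for $s=t-1,t,t+1$, with fresh randomness. Then compute $Y_i\approx\Psi_t^k(\hat\zeta_{t-1},\hat\zeta_t,\hat\zeta_{t+1},\xi')$, using $\lceil2^i\sqrt{C_{\mathcal A}}/\nu\rceil$ steps of $\mathcal A$ for the projection.
3. Record $Y_j-Y_{j-1}$.

**Output:** the sum over $j$ of the average recorded at level $j$.

---

**Theorem 1.** *Let a recursion (5) have property (P), and let Assumption 3 hold. For all $k,J\ge0$ and all $t$,*
$$\|\mathrm{Est}(k,J,t,\xi_{[t]})-\zeta_t^k\|\le(30\Lambda)^k\,2^{-J}\nu.$$
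*The call uses at most $18^k16^J$ scenario draws and evaluations of the maps $\Psi$ in total.*

*Proof.* Both claims are clear for $k=0$. Assume them for $k-1$, and put $R=(30\Lambda)^{k-1}\nu$ and $\alpha=6\Lambda R$. Let $Y$ be the exact integrand of (5), evaluated on $\xi'$.

The scenario $\xi'$ has the same law as $\xi$, so the induction hypothesis applies to the recursive calls. For $j\ge1$, property (P) gives
$$\|Y_j-Y\|\le2\Lambda(\sqrt3R+\nu)2^{-j}\le\alpha2^{-j}.$$
The hypothesis at level zero says that $\|\zeta_s^{k-1}\|\le R$. By (P), the same bound therefore holds for $j=0$. In particular, $\|Y_j-Y_{j-1}\|\le3\alpha2^{-j}$.

Given $\xi_{[t]}$, the recorded terms are independent, and the mean of the output telescopes to $\mathbb E_t[Y_J]$. Also $\zeta_t^k=\mathbb E_t[Y]$. Adding squared bias and variance, the mean squared error is at most
$$\alpha^24^{-J}+\sum_{j=1}^J8^{j-J}\cdot9\alpha^24^{-j}\le19\alpha^24^{-J}.$$
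Since $\sqrt{19}\,\alpha\le30\Lambda R$, the error bound follows.

A repetition at level $j$ uses one draw, at most two evaluations and at most six recursive calls. The total cost is therefore at most
$$\sum_{j=1}^J8^{J-j}\cdot9\cdot18^{k-1}16^j\le18^k16^J.\qquad∎$$

**Corollary 1.** *Suppose Assumptions 1–3 hold, the instance has size $\nu$, and $0<\epsilon\le\nu/2$. For any $t$, Algorithm 1 finds $\hat x_t$ with $\|\hat x_t-x_t^*\|\le\epsilon$ using at most*
$$(\chi\nu/\epsilon)^{C\chi\log\Lambda}$$
*scenarios and evaluations, where $\chi=L/(\mu-\gamma L)$ and $C$ is an absolute constant.*

*Proof.* By Lemma 2, some $i=\mathcal O(\chi\log(\chi\nu/\epsilon))$ gives $\|z_t^i-z_t^*\|\le\epsilon/2$. Apply Theorem 1 with
$$k=4i,\qquad J=\lceil k\log_2(30\Lambda)+\log_2(2\nu/\epsilon)\rceil,$$
and return the $x$-component of the estimate of $z_t^i$. ∎

**Remark 1 (Inner steps).** Each projection takes at most $2^J\lceil\sqrt{C_{\mathcal A}}/\nu\rceil$ steps. After enlarging $C$, the total number of inner steps is at most $\lceil\sqrt{C_{\mathcal A}}/\nu\rceil$ times the bound of Corollary 1.

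### 2.1 An Accelerated Instance of the Recursion

Call (1) a *convex program* if the sets $K_t$ do not depend on $a$ and $F$ is the gradient of a function $\varphi$ on $\mathcal N$. The stages then interact through a smooth strongly convex cost.

**Corollary 2.** *For convex programs, Corollary 1 holds with $\chi=\sqrt{L/\mu}$.*

*Proof.* From a point $\bar x$, set $x^0=y^0=\mathbf P_K[\bar x-F(\bar x)]$ and run Nesterov's method [12]:
$$x^{i+1}=\mathbf P_K[y^i-F(y^i)],\qquad y^{i+1}=x^{i+1}+\tfrac{\chi-1}{\chi+1}(x^{i+1}-x^i).$$
We use two standard estimates [3, Theorems 10.16 and 10.42], whose proofs are valid in Hilbert space:
$$\varphi(x^0)-\varphi(x^*)+\tfrac12\|x^0-x^*\|^2\le\tfrac12\|\bar x-x^*\|^2,$$
$$\varphi(x^i)-\varphi(x^*)\le(1-1/\chi)^i\big(\varphi(x^0)-\varphi(x^*)+\tfrac\mu2\|x^0-x^*\|^2\big).$$
With strong convexity, they give $\|x^i-x^*\|\le\chi e^{-i/(2\chi)}\|\bar x-x^*\|$ for every $\bar x$. For $\bar x=0$, the replacement argument of Lemma 2 yields
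$$\|x_t^i-x_t^*\|\le\chi\nu\sqrt{2i+3}\,e^{-i/(2\chi)}.$$

Each step consists of two layers (5) on the state $(x_t,y_t,f_t)$. The first computes $f_t=F_t(y)$. The second performs the update and has Lipschitz constant at most $\sqrt{11}$. Since $\|\mathbf P_{K_t}[0]\|\le\nu$, property (P) holds. Apply Theorem 1 as in Corollary 1. ∎

## 3 LOWER BOUNDS

We now give the method more power. It may choose any scenario and inspect all the data on that scenario.

The construction places a chain, like those used in deterministic lower bounds [12], on a scenario tree. A signal travels from the leaves to the root and loses a fraction $\mathcal O(1/\chi)$ of its amplitude in each stage. Each node concatenates the signals of its children, so the dimension would grow exponentially. To prevent this, a convex constraint periodically decodes the signal to a single symbol. The symbols are generated by recursive use of Shamir's secret sharing [17]. As in the sum-check protocol [10], little is lost because distinct polynomials of low degree rarely agree.

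Fix $\chi\ge1$ and $b=\lfloor\Lambda\rfloor$. Let the $\xi_t$ be independent and uniform on $\{1,\dots,b\}$. Histories $\omega=\xi_{[t]}$ are nodes of a $b$-ary tree, and those of depth $T$ are leaves.

Let $\ell$ be the least integer with $m\triangleq b^\ell\ge4\chi^2$. Then $m<4b\chi^2$ and $\ell\le3\chi$. Put $d=\lfloor\sqrt m\rfloor$ and $T=k\ell$, where $k\ge1$. Choose a prime field $\mathbb F$ with $m<|\mathbb F|\le2m$. Identify the $m$ words of length $\ell$ with distinct nonzero elements of $\mathbb F$.

**Labels.** Give the root a label $\beta\in\mathbb F$. At a node $\omega$ of depth $i\ell<T$ with label $\beta_\omega$, draw a fresh polynomial $\pi_\omega$. It is uniform among those of degree at most $d$ with $\pi_\omega(0)=\beta_\omega$. For each word $w$ of length $\ell$, the node $\omega w$ receives the label $\pi_\omega(w)$.

**Signals.** Let $e_\beta$ for $\beta\in\mathbb F$, together with $e_\star$, be an orthonormal basis of $\mathbb R^{|\mathbb F|+1}$. Put $\theta_i=(1-d/m)^{k-i}$. Define unit vectors $U_\omega,V_\omega$ from the leaves upward:

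- At depth $i\ell$, set $U_\omega=\sqrt{\theta_i}\,e_{\beta_\omega}+\sqrt{1-\theta_i}\,e_\star$.
- At depths less than $T$, set $V_\omega=b^{-1/2}(U_{\omega1},\dots,U_{\omega b})$. At leaves, set $V_\omega=U_\omega$.
- At depths not divisible by $\ell$, set $U_\omega=V_\omega$.

Let $\mathcal C_t$ be the convex cone generated by all pairs $(U_\omega,V_\omega)$ that can occur at depth $t$. It is polyhedral and does not depend on the labeling that was drawn. It lies in a space of dimension
$$n_t\le2m(2m+1)\le96\Lambda^2\chi^4.$$

**Lemma 3.** *(a) For every node $\omega$ of depth $t$ and every $(p,q)\in\mathcal C_t$, we have $U_\omega^\top p\ge V_\omega^\top q$. Equality holds at $(p,q)=(U_\omega,V_\omega)$.*

*(b) The joint law of the labels of any fixed set of fewer than $(d+1)^k$ leaves does not depend on the root label.*

*Proof.* (a) The equality holds because both vectors have unit norm. For the inequality, it suffices to consider a generator $(U',V')$. Unless $t=i\ell<T$, we have $U_\omega=V_\omega$ and $U'=V'$, and there is nothing to prove.

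Let $t=i\ell<T$, and let $\pi'$ be the polynomial of the generator. Then $V_\omega^\top V'=1-\theta_{i+1}\delta$, where $\delta$ is the fraction of the $m$ words on which $\pi_\omega$ and $\pi'$ differ. If $\pi'(0)=\pi_\omega(0)$, then $U_\omega^\top U'=1$. Otherwise the polynomials agree on at most $d$ points, so
$$V_\omega^\top V'\le1-\theta_{i+1}(1-d/m)=1-\theta_i=U_\omega^\top U'.$$

(b) We use induction on $k$. For $k=0$ the set is empty. Call a node of depth $\ell$ *heavy* if at least $(d+1)^{k-1}$ of the chosen leaves lie in its subtree. At most $d$ nodes are heavy.

Given the root polynomial, the subtrees at depth $\ell$ are independent. By induction, the observations in a subtree that is not heavy have a law independent of that polynomial. The heavy nodes carry the values of the polynomial at no more than $d$ distinct nonzero points. By interpolation, these values are independent and uniform, whatever the value at zero. ∎

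We now build the instances. Write $x_t=(p_t,q_t)$, with blocks of the dimensions of $U_\omega$ and $V_\omega$. For $t<T$, the vector $q_t$ has $b$ sub-blocks. Let $R_tq_t$ be $\sqrt b$ times the sub-block with index $\xi_{t+1}$.

The map $q_t\mapsto R_tq_t$ is an $L^2$ isometry onto the space of policies $p_{t+1}$. Its inverse is $p_{t+1}\mapsto\mathbb E_t[R_t^\top p_{t+1}]$. Abbreviating $U_t=U_{\xi_{[t]}}$ and $V_t=V_{\xi_{[t]}}$, we have
$$R_tV_t=U_{t+1},\qquad\mathbb E_t[R_t^\top U_{t+1}]=V_t.\tag{6}$$
In both examples $L=1$ and $\mu\le1/2$.

**Example 1 (An affine SQVI).** Let $0\le\gamma<\mu$ and $\chi=1/(\mu-\gamma)$. Define
$$\rho=\sqrt{1-\mu^2},\qquad\sigma=\sqrt{1-2\gamma\mu+\gamma^2},\qquad\lambda=\frac{\sigma-\mu+\gamma}{\rho}.$$
We have $1-\gamma\le\sigma\le1$ and $\sigma^2=\rho^2+(\mu-\gamma)^2$. Hence $1/\lambda=(\sigma+\mu-\gamma)/\rho$, and
$$\log(1/\lambda)=\operatorname{arsinh}\big((\mu-\gamma)/\rho\big)\le2/\chi.$$
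The $q_t$-block and the $p_{t+1}$-block of $G$, for $0\le t<T$, are
$$G_t^q=\mu q_t-\rho R_t^\top p_{t+1},\qquad G_{t+1}^p=\mu p_{t+1}+\rho R_tq_t.$$
The two end blocks are
$$G_0^p=\frac{p_0}{\sigma+\gamma},\qquad G_T^q=q_T-(1+\sigma-\gamma)V_T.$$
Set $h=G$ and $K_t(a)=\gamma a+\mathcal C_t$.

On each pair $(q_t,p_{t+1})$, the map $G(\cdot,\xi)$ is $\mu I$ plus a skew map of norm $\rho\sqrt b$. Also $\mu\le1/(\sigma+\gamma)\le1$. Thus $G(\cdot,\xi)$ is $\mu$-strongly monotone and $\sqrt b$-Lipschitz in every scenario. In the coordinates $(R_tq_t,p_{t+1})$, the expected operator $F$ acts on each pair as the rotation $\left(\begin{smallmatrix}\mu&-\rho\\ \rho&\mu\end{smallmatrix}\right)$. So $F=H$ is $1$-Lipschitz, and Assumptions 1 and 2 hold.

We claim that the solution is
$$x_t^*=\lambda^{T-t}\big((\sigma+\gamma)U_t,\ (\sigma-\gamma)V_t\big).$$
The definitions of $\sigma$ and $\lambda$ give
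$$\mu(\sigma+\gamma)+\rho\lambda(\sigma-\gamma)=1,\qquad\mu(\sigma-\gamma)-\rho\lambda^{-1}(\sigma+\gamma)=-1.$$
By (6) and the choice of the end blocks, $F_t(x^*)=\lambda^{T-t}(U_t,-V_t)$ for all $t$. Therefore
$$x_t^*-\gamma H_t(x^*)=\sigma\lambda^{T-t}(U_t,V_t)\in\mathcal C_t,$$
so $x^*$ is feasible. For $y=\gamma H_t(x^*)+(p,q)$ with $(p,q)\in\mathcal C_t$, Lemma 3(a) gives
$$F_t(x^*)^\top(y-x_t^*)=\lambda^{T-t}(U_t^\top p-V_t^\top q)\ge0.$$
This proves the claim. The instance has size $2$.

**Example 2 (A convex quadratic program).** Let $\chi=\mu^{-1/2}$ and $\lambda=(1-\sqrt\mu)/(1+\sqrt\mu)$. Then $\log(1/\lambda)\le3/\chi$. Take $K_t=\mathcal C_t$ and $h=0$, and let $G(\cdot,\xi)$ be the gradient of
$$\frac{\sqrt\mu}2|p_0|^2+\sum_{t<T}\Big(\frac\mu2|q_t|^2+\frac\mu2|p_{t+1}|^2+\frac{1-\mu}4|R_tq_t-p_{t+1}|^2\Big)+\frac12\big|q_T-(1+\sqrt\mu)V_T\big|^2.$$
In every scenario this function is $\mu$-strongly convex. Its gradient has Lipschitz constant at most $\mu+(1-\mu)(b+1)/2\le b$. In the coordinates $(R_tq_t,p_{t+1})$, the expected Hessian on each pair has eigenvalues $\mu$ and $1$. Hence Assumptions 1 and 2 hold.

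Put $x_t^*=\lambda^{T-t}(U_t,V_t)\in\mathcal C_t$. We have
$$\tfrac{1+\mu}2-\tfrac{1-\mu}2\lambda=\sqrt\mu,\qquad\tfrac{1+\mu}2-\tfrac{1-\mu}2\lambda^{-1}=-\sqrt\mu.$$
With (6), these give $F_t(x^*)=\sqrt\mu\,\lambda^{T-t}(U_t,-V_t)$ for all $t$. By Lemma 3(a), $x^*$ is the solution. The instance has size $2$.

**Theorem 2.** *Let $L\ge2\mu$, $0\le\gamma<\mu/L$, $\Lambda\ge2$, $\nu>0$ and $\chi=L/(\mu-\gamma L)$. Let $T$ be a positive multiple of $\ell$. There is a family of instances of size $\nu$ satisfying Assumptions 1 and 2, with affine maps, translated polyhedral sets and $n_t\le96\Lambda^2\chi^4$, such that the following holds. Every randomized method that inspects fewer than $\lfloor\Lambda\rfloor^{T/2}$ scenarios has*
$$\mathbb E|\hat x_0-x_0^*|>\frac\nu4e^{-4T/\chi}$$
*on some member of the family. The same holds for convex programs with $\chi=\sqrt{L/\mu}$.*

*Proof.* Scaling the constant term of $G$ scales the solution, so we may take $\nu=2$. Use Example 1 or Example 2, with root label $0$ or $1$. The data on a scenario depend on the labeling only through $V_T$. Inspecting a scenario therefore reveals only the label of one leaf.

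Fix the internal randomness of the method. A possible transcript of queries and answers occurs exactly when the leaves in it carry the labels in it. It contains fewer than $b^{T/2}=m^{k/2}<(d+1)^k$ leaves. By Lemma 3(b), its probability is the same for both root labels. Hence the output has the same law for both root labels.

The block $p_0^*$ depends only on the root label. We have $\lambda\ge e^{-3/\chi}$ and $\theta_0\ge(1-\frac1{2\chi})^T\ge e^{-T/\chi}$, and $\sigma+\gamma\ge1$ in Example 1. The two values of $p_0^*$ are therefore at distance at least
$$\lambda^T\sqrt{2\theta_0}>e^{-4T/\chi}.$$
By the triangle inequality, the mean error exceeds $\frac12e^{-4T/\chi}$ for one of the two root labels. It then does so for some fixed labeling. ∎

**Corollary 3.** *Let $L\ge2\mu$, $0\le\gamma<\mu/L$ and $\Lambda\ge2$. There is an absolute constant $c>0$ such that, for $0<\epsilon\le c\nu$,*
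$$N(\epsilon)\ge(\nu/\epsilon)^{c\chi\log\Lambda}.$$
*Here $\chi=L/(\mu-\gamma L)$, or $\chi=\sqrt{L/\mu}$ for convex programs. Consequently, (2) holds for $\epsilon\le c\nu/\chi$.*

*Proof.* Let $T$ be the largest multiple of $\ell$ not exceeding $\frac\chi4\log\frac\nu{4\epsilon}$. Since $\ell\le3\chi$, we have $T\ge\frac\chi8\log\frac\nu\epsilon$ once $\epsilon/\nu$ is below an absolute constant. Apply Theorem 2 and use $\log\lfloor\Lambda\rfloor\ge\frac12\log\Lambda$. The matching upper bounds are Corollaries 1 and 2. ∎

**Remark 2 (Scenario-wise assumptions).** Consider multistage SVIs with stagewise constraints and interaction only between consecutive stages. Suppose that every $G(\cdot,\xi)$ is $\mu$-strongly monotone and $L$-Lipschitz, with $L\ge4\mu$. The upper bounds apply with $\gamma=0$ and $\Lambda=2$. Both examples belong to this class when built with $\gamma=0$, $\Lambda=2$ and $L/2$ in place of $L$. The exponent for this class is therefore $\Theta(L/\mu)$, and $\Theta(\sqrt{L/\mu})$ for its convex programs.

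**Remark 3 (The threshold).** Take $\gamma=\mu\le1/2$ in Example 1, and build the labels with any $\chi\ge1$. Then $\lambda=1$, and $x^*$ is still a solution.

Adding the inequalities (1) for two solutions gives $\langle\Delta F,\Delta x-\gamma\Delta F\rangle\le0$. Each pair $(q_t,p_{t+1})$ contributes zero to the left side. The end blocks contribute positive multiples of $\|\Delta p_0\|^2$ and $\|\Delta q_T\|^2$. Thus all solutions share the block $p_0^*$, and the proof of Theorem 2 applies.

Let $T$ be the largest multiple of $\ell$ not exceeding $3\chi$. Then accuracy $\nu e^{-12}/4$ requires at least $2^{T/2}$ scenarios. Since $\chi$ is arbitrary, no horizon-free bound exists at the threshold.

## 4 CONCLUDING REMARKS

Under Assumptions 1–3, multistage SQVIs can be solved with polynomially many samples per decision, uniformly in the horizon and the dimension. For $L\ge2\mu$, we have determined the degree of the polynomial up to an absolute factor. It is proportional to the number of iterations that the deterministic methods of Section 2 spend per digit of accuracy, multiplied by $\log\Lambda$. The single-stage rate $\epsilon^{-2}$ therefore cannot hold uniformly in the horizon for ill-conditioned problems.

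Our constants are large, and Algorithm 1 does not compete with [1] for a single stage. The guarantee concerns the distance to the solution, so the computed decisions need not be exactly feasible. The hard instances have terminal data that depend on the whole history, and they give no lower bound for stagewise independent data. We leave open the exact constant in the exponent, and the exponent when the stage dimension stays bounded as $\chi$ grows.
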